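# HÖLDER THRESHOLDS FOR THE NORMAL LIMIT OF A LEARNING MODEL AT RATIONAL AND DIOPHANTINE EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** When its two learning rates are equal, the linear model of Bush and Mosteller [2] is the Markov chain on $[0,1]$ given by

$$p_{t+1}=(1-\theta)p_t+\theta e_{t+1},\qquad P[e_{t+1}=1\mid p_t]=1-P[e_{t+1}=0\mid p_t]=\varphi(p_t). \tag{1}$$

We suppose throughout that $\varphi$ is continuous and that $0<\varphi<1$. If $\varphi$ belongs to a Hölder class $C^\alpha$, the chain has exactly one stationary distribution $F_\theta$ (see [1]). The mean step from $p$ is $\theta W(p)$, where $W(p)=\varphi(p)-p$. Norman [10] proved that, if $\varphi\in C^2$ and $\varphi'<1$, then

$$G_\theta(y):=F_\theta(\rho+\theta^{1/2}y)\to\Phi(y/\sigma)\quad\text{as }\theta\to0,\qquad \sigma^2=N/2\kappa. \tag{2}$$

Here $\Phi$ is the standard normal distribution function, $\rho$ is the zero of $W$, $N=\rho(1-\rho)$, and $\kappa=-W'(\rho)$. We ask how much smoothness (2) really requires.

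The diffusion with drift $W$ and variance $\theta N$ has stationary density proportional to $\exp(2U/\theta N)$, where $U(p)=\int_\rho^pW$. Its behavior near $\rho$ is therefore given by (2) as soon as

$$U(p)=-\tfrac12\kappa(p-\rho)^2+o((p-\rho)^2)\quad\text{as }p\to\rho,\qquad\kappa>0, \tag{3}$$

whether or not $W$ has a derivative. A global condition is also needed to keep the walk near $\rho$. For $0<p<1$ let $s(p)$ be the zero of the increasing function

$$s\mapsto\Lambda(p,s)=\varphi(p)\int_0^{1-p}e^{su}\,du-(1-\varphi(p))\int_{-p}^0e^{su}\,du.$$

We require the quasipotential of Freidlin and Wentzell [4] to have its only minimum at $\rho$:

$$I(p):=\int_\rho^ps>0\qquad\text{for }p\ne\rho. \tag{4}$$

Call $\varphi$ *admissible at* $\rho\in(0,1)$ if (3) and (4) hold. Norman's hypotheses imply both.

The limit (2) has since been extended to general stochastic approximation with constant step; see Kushner and Huang [9], Chen, Mou and Maguluri [3], and, for error bounds, [5] and [11]. The normal limit theorems of this kind known to me assume that the drift is differentiable at its zero. The closest work without that assumption is by Zhang, Huo, Chen and Xie [12], who treat contractive recursions with one-sided derivatives. In one dimension their nonnormal limits come from unequal slopes on the two sides of $\rho$, which (3) excludes.

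It turns out that (3) is not enough for the walk, and that the amount of continuity needed depends on the arithmetic of $\rho$. Call $\rho$ *Diophantine* if $|\rho-j/q|\ge cq^{-3}$ for some $c>0$ and all fractions $j/q$. Almost every number has this property, and by Roth's theorem so does every algebraic irrational. Theorem 1 proves (2) for admissible $\varphi\in C^\alpha$ in each of the following cases:

- **(a)** $\rho$ is rational and $\alpha>3/8$;
- **(b)** $\rho$ is Diophantine and $\alpha\ge1/3$;
- **(c)** $\rho$ is arbitrary and $\alpha>\sqrt2-1$.

The examples of Theorem 2 show that (a) and (b) are exact, endpoints included.

> *For rational $\rho$, (2) holds for all admissible $\varphi\in C^\alpha$ if and only if $\alpha>3/8$. For Diophantine $\rho$, it holds for all of them if and only if $\alpha\ge1/3$.*

For rational or Liouville $\rho$ and $\alpha<3/8$, a single admissible $\varphi\in C^\alpha$ can have every distribution on the line as a limit point of $G_\theta$. Thus an arithmetic condition in (b) is unavoidable. We do not determine the exact exponent for the null set of irrational $\rho$ outside (b), and we do not treat unequal learning rates.

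The exponent $3/8$ comes from a resonance. Near a rational $\rho$ the walk stays close to a slowly sliding lattice. An oscillation of $\varphi$ with nearly the period of that lattice acts as a travelling wave and carries the walk along. For Brownian particles this effect is the stochastic Stokes' drift of Jansons and Lythe [6]. The exponent $1/3$ comes from the skewness of a single step.

Two standard devices are used below. One is removal of a rough drift by a scale function, as in Zvonkin [13]. The other is the perturbed test function (Kushner [7]; Kushner and Yin [8]).

**2. Lemmas 1 and 2.** Write $x=p-\rho$, $y=\theta^{-1/2}x$ and $\lambda=1-\theta$. Let $P$ be the transition operator and $\|\cdot\|$ the supremum norm. Applying $\int(Pf-f)\,dF_\theta=0$ to a primitive $f$ of a bounded function $\Gamma$ gives

$$\int\Big[\varphi(p)\int_0^{1-p}\Gamma(p+\theta u)\,du-(1-\varphi(p))\int_{-p}^0\Gamma(p+\theta u)\,du\Big]dF_\theta(p)=0. \tag{5}$$

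LEMMA 1. *Suppose that $\varphi$ satisfies* (4) *and that $r>0$. There is a $c>0$ such that, for small $\theta$ and every $\tilde\varphi$ with $\|\tilde\varphi-\varphi\|\le c$, each stationary distribution for $\tilde\varphi$ gives mass at most $e^{-c/\theta}$ to $\{|x|\ge r\}$.*

PROOF. The function $s$ is continuous and tends to $+\infty$ as $p\to1$. Put $s^*=\min(s,K)-K^{-1}$ on $[\rho,1]$ and $I^*(p)=\int_\rho^ps^*$. For large $K$, (4) gives $I^*\ge c'>0$ on $[\rho+r,1]$. Moreover $\Lambda(p,s^*(p))$ is negative and bounded away from zero, and it remains so when $\tilde\varphi$ replaces $\varphi$ in $\Lambda$.

Take $\Gamma=e^{I^*/\theta}1_{\{p\ge\rho\}}$ in (5). The bracket is zero for $x\le-\theta$, is $O(1)$ for $|x|\le\theta$, and is at most $-c''e^{I^*/\theta}$ for $x\ge\theta$. Hence the integral of $e^{I^*/\theta}$ over $\{x\ge\theta\}$ is bounded. The left tail is symmetric. ∎

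From here through Section 4, $\varphi\in C^\alpha$ is admissible and one of (a), (b), (c) holds. Lowering $\alpha$, we may assume $\alpha\le2/5$ in (a), $\alpha=1/3$ in (b), and $\alpha\le3/7$ in (c). Put

$$\beta=2\alpha/(1+\alpha)\in[1/2,\,3/5].$$

By (3), the average of $W$ over an interval of length $\epsilon|x|^{2/(1+\alpha)}$ with endpoint $p$ is $o(|x|^\beta)$ for each fixed $\epsilon$. This average differs from $W(p)$ by $O(\epsilon^\alpha|x|^\beta)$. Therefore

$$W(p)=o(|x|^\beta). \tag{6}$$

Fix a small $\eta>0$. Let $d=5/8$ in case (a) and $d=1/2$ otherwise, and define

$$\langle x\rangle=(x^2+\theta^{2d})^{1/2},\qquad b(p)=\eta\langle x\rangle^\beta,\qquad L(p)=\theta/b(p).$$

Since $d\beta<\alpha<1/2$ and $d(1+\beta)<1$, we have, uniformly in $p$ as $\theta\to0$,

$$\theta^\alpha=o(b),\qquad L=o(\theta^{1/2}),\qquad L=o(\langle x\rangle),\qquad L'=o(1).$$

The constants implied by $O$ and $\lesssim$ will not depend on $\eta$. We always take $\theta$ small, depending on $\eta$.

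Extend $W$ to a compactly supported $C^\alpha$ function on the line. By the *multiplier* $M(k)$ we mean the convolution that sends $e^{ikp/\theta}$ to $M(k)e^{ikp/\theta}$. Let $\psi$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Apply to $W$ the multipliers $\psi(k)$ and $\psi(k/2Q)-\psi(k/Q)$, $Q=1,2,4,\dots$, and call the results $W_0$ and $W_Q$. Then

$$W=W_0+\sum_QW_Q,\qquad \|W_Q\|\lesssim a_Q:=(\theta/Q)^\alpha.$$

Let $m_p(k)=pe^{ik(1-p)}+(1-p)e^{-ikp}$. The multiplier $\psi(k)k^2/(1-m_\rho(k))$ is smooth, has compact support, and equals $2/N$ at the origin. Applying it to $U/\theta$ gives a real function $V$ with

$$V(p)=2U(p)/\theta N+O(|W(p)|+\theta^\alpha),\qquad \theta|V'(p)|\lesssim|W(p)|+\theta^\alpha. \tag{7}$$

Given a centre $p_*$, we write $b=b(p_*)$, $L=L(p_*)$ and $J_A=[p_*-AL,\,p_*+AL]$. By (3), (6) and (7), there is an $r=r(\eta)>0$ such that, whenever $|p_*-\rho|\le r$ and $p\in J_6$,

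$$|W(p)|+|x|+\theta^\alpha\le\eta b,\qquad |V(p)+\kappa y^2/N|\le\eta^2(1+y^2). \tag{8}$$

Only such centres will be used. Note that $V$ varies by $O(\eta)$ on $J_6$.

LEMMA 2. *We have $F_\theta(J_4)\lesssim F_\theta(J_{1/2})$. Further, let $\gamma$ be smooth and supported in $J_1$, with $\|\gamma^{(i)}\|\lesssim L^{-i}$ for $i\le2$, and put $\Gamma=e^{V(p_*)-V}\gamma$. Then*

$$\int\big[\tfrac12N\theta e^{V(p_*)-V}\gamma'+(W-W_0)\Gamma\big]dF_\theta=O(b^2)F_\theta(J_2). \tag{9}$$

PROOF. The coordinate $X=(p-p_*)/L$ has steps of size at most $b$. Let $f$ equal $(5-|X|)_+^2$ for $|X|\ge1/4$ and be smooth for $|X|<1$.

On $1/2\le|X|<5$, the linear term in $Pf-f$ is at least $-10\eta b^2$ by (8). The remainder is nonnegative for the outward step, and is the square of the step for the inward one. Thus $Pf-f\gtrsim b^2$ there. Also $Pf-f\ge0$ for $|X|\ge5$, and $Pf-f=O(b^2)$ on $J_{1/2}$. Stationarity gives the first assertion.

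For the second, put

$$Kf(p)=\rho\int_0^{1-\rho}f(p+\theta u)\,du-(1-\rho)\int_{-\rho}^0f(p+\theta u)\,du.$$

This operator annihilates constants and sends the function $p$ to $N\theta/2$. Its multiplier is $(m_\rho(k)-1)/ik$, so $KV=W_0$.

The bracket in (5) vanishes outside $J_2$. Since $\theta\|\Gamma'\|\lesssim b$, (8) shows that it equals $W\Gamma+K\Gamma+O(b^2)$. For $|u|\le1$,

$$\Gamma(p+\theta u)-\Gamma(p)=e^{V(p_*)-V(p)}\big[\theta u\gamma'(p)-\gamma(p)(V(p+\theta u)-V(p))\big]+O(b^2).$$

Hence $K\Gamma=\frac12N\theta e^{V(p_*)-V}\gamma'-W_0\Gamma+O(b^2)$, and (9) follows. ∎

**3. Lemmas 3, 4 and 5.** We now estimate the terms $\int W_Q\Gamma\,dF_\theta$ in (9). Let $\delta>0$ be small, depending only on $\alpha$. A quantity is *negligible* if it is $O(\theta^A)$ for every $A$. Fix a nonzero $\omega\ge0$ in $C_c^\infty(1,2)$. Given $n$, let $\omega_t$ be the probability weights on the integers proportional to $\omega(t/n)$.

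LEMMA 3. *Let $p$ lie in a fixed compact subset of $(0,1)$. Suppose that $\theta^{-1/4}\le n\le\theta^{-2/3}$ and $1/2\le k\le\theta^{-2/3}$, and let $q$ be an integer nearest to $k/2\pi$. Then*

$$\sum_t\omega_t\prod_{0\le j<t}m_p(\lambda^jk)$$

*is negligible unless $q\ge1$, $k\theta n^{3/2}\le\theta^{-\delta}$ and $\operatorname{dist}(qp,\mathbb Z)\le\theta^{-\delta}/n$.*

PROOF. Put $h_j=\lambda^jk-2\pi q$, $H=\max_{j\le2n}|h_j|$ and $\Delta=\theta^{-\delta/3}n^{-1/2}$. We claim that

$$\sum_{j<n}\operatorname{dist}(\lambda^jk,2\pi\mathbb Z)^2\gtrsim n\min(H,1)^2.$$

If $k\theta n\le|h_0|/4$, each distance is comparable to $H$. Otherwise $H\le6k\theta n$. In that case the points $\lambda^jk$, $j<n$, have successive gaps between $k\theta/2$ and $k\theta=o(1)$, so half of them lie at distance $\gtrsim\min(k\theta n,1)$ from $2\pi\mathbb Z$. This proves the claim. Since $|m_p(k)|\le\exp(-c\operatorname{dist}(k,2\pi\mathbb Z)^2)$, every product in the sum is negligible if $H\ge\Delta$.

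Suppose that $H<\Delta$. Then $q\ge1$ and $k\theta n\lesssim\Delta$, which gives $k\theta n^{3/2}\le\theta^{-\delta}$. The product equals $e^{-2\pi iqpt}\Psi_t$, where $\Psi_t=\prod_{j<t}m_p(h_j)$ has modulus at most one.

Let $D$ denote the forward difference in $t$. We have $D\Psi_t=\Psi_t(m_p(h_t)-1)$. The function $m_p-1$ vanishes to second order at zero, and the $i$th derivative of $t\mapsto h_t$ is $O(\Delta n^{-i})$. Hence $D^i(m_p(h_t)-1)=O(\Delta^2n^{-i})$. As $n^{-1}\le\Delta^2$, Leibniz's rule and induction give $D^i\Psi_t=O(\Delta^{2i})$, and then $\sum_t|D^i(\omega_t\Psi_t)|=O(\Delta^{2i})$.

Summing by parts $i$ times bounds our sum by a constant times $(\Delta^2/\operatorname{dist}(qp,\mathbb Z))^i$. This is at most $\theta^{i\delta/3}$ when $\operatorname{dist}(qp,\mathbb Z)>\theta^{-\delta}/n$. ∎

Call the centre $p_*$ *resonant* for $(Q,n)$ if

$$Q\theta n^{3/2}\le2\theta^{-\delta}\quad\text{and}\quad\operatorname{dist}(qp,\mathbb Z)\le\theta^{-\delta}/n \tag{10}$$

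for some $p\in J_4$ and some integer $q\in[Q/20,\,3Q]$.

LEMMA 4. *Suppose that $Q\le\theta^{-3/5}$, $\theta^{-1/4}\le n\le\theta^{-2/3}$ and $nb^2\le\theta^\delta$, and that $p_*$ is not resonant. Then, with $\Gamma$ as in Lemma* 2,

$$\Big|\int W_Q\Gamma\,dF_\theta\Big|\lesssim(a_Qb+a_Q^2n^{1/2})F_\theta(J_2).$$

PROOF. Let $T=\sum\omega_tP^t$ and $l=\lceil2/\delta\rceil$. By (8), the drift accumulated inside $J_6$ in $2nl$ steps is $O(n\theta b)=o(L)$. Azuma's inequality therefore shows that

$$\text{from a point of }J_4,\text{ the chance of moving }L/2\text{ within }2nl\text{ steps is negligible.} \tag{11}$$

Choose even multipliers $\Pi_0,\dots,\Pi_l$, each a fixed smooth function of $k/Q$ supported in $1/2\le|k/Q|\le8$. We require that $\Pi_0=1$ for $1\le|k/Q|\le4$, and that $\Pi_{i+1}=1$ on a neighborhood of the support of $\Pi_i$. Their kernels have bounded $L^1$ norm and decay rapidly on the scale $\theta/Q$. Define

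$$g_0=\Pi_0(W_Q\Gamma),\qquad g_{i+1}=\Pi_{i+1}(1_{J_4}Tg_i).$$

Since $\Pi_0W_Q=W_Q$ and $\theta\|\Gamma'\|\lesssim b$, we have $\|g_0-W_Q\Gamma\|\lesssim a_Qb$. We shall prove

$$|Tg_i|\lesssim\theta^{\delta/2}\|g_i\|\quad\text{on }J_4, \tag{12}$$

$$|Tg_i-g_{i+1}|\lesssim a_Qn^{1/2}\|g_i\|\quad\text{on }J_3. \tag{13}$$

For (12), start the walk at $p\in J_4$ and compare $e_1,e_2,\dots$ with independent Bernoulli variables of mean $p$. Over $2n$ steps the relative entropy is at most a constant times $\sum_tE(\varphi(p_t)-p)^2$. By (8) and (11) this is $O(\theta^\delta)$. Pinsker's inequality allows us to pass to independent variables at a cost $O(\theta^{\delta/2}\|g_i\|)$.

For independent variables, $(p_t-p)/\theta$ has characteristic function $\prod_{j<t}m_p(\lambda^jk)$. Let $\nu$ be the $\omega_t$-mixture of these laws; it is supported in $[-2n,2n]$. By Lemma 3 and nonresonance, $\hat\nu$ is negligible on the support of $\Pi_{i+1}$. The convolution of $\nu$ with the kernel of $\Pi_{i+1}$, taken in units of $\theta$, is therefore uniformly negligible. Its mass outside $[-3n,3n]$ is negligible too, and hence so is its $L^1$ norm. Since $g_i=\Pi_{i+1}g_i$, (12) follows.

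For (13), let $P_p(w)$ be the probability of the word $w=(e_1,\dots,e_t)$ when the walk starts at $p$. The endpoint has the form $\lambda^tp+c_w$. Fix $p\in J_3$ and set, for real $p'$,

$$f(p')=\sum_t\omega_t\sum_{|w|=t}P_p(w)\,g_i(\lambda^tp'+c_w).$$

Then $f(p)=Tg_i(p)$. Since $n\theta\to0$, the dilations by $\lambda^t$ keep the spectrum of $g_i$ within the set where $\Pi_{i+1}=1$. Thus $\Pi_{i+1}f=f$.

Walks from $p$ and $p'$ that follow the same word stay within $|p-p'|$ of each other. Pinsker's inequality therefore gives

$$|Tg_i(p')-f(p')|\lesssim n^{1/2}|p-p'|^\alpha\|g_i\|.$$

Integrate this over $J_4$ against the kernel of $\Pi_{i+1}$ centred at $p$. The kernel has negligible mass outside $J_4$, because $L/\theta\ge n^{1/2}$. We obtain (13).

By (12), $\|g_i\|\lesssim a_Q$ for all $i\le l$, and $\|g_l\|\lesssim\theta a_Q$. Now

$$T^l(W_Q\Gamma)=T^l(W_Q\Gamma-g_0)+\sum_{i<l}T^{l-1-i}(Tg_i-g_{i+1})+g_l.$$

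By (11) and (13), this is $O(a_Qb+a_Q^2n^{1/2})$ on $J_2$.

Finally, $\int W_Q\Gamma\,dF_\theta=\int T^l(W_Q\Gamma)\,dF_\theta$. A path that starts outside $J_2$ and ends in $J_1$ must visit $J_2\setminus J_{3/2}$. By stationarity and (11), such paths of length at most $2nl$ have probability at most $F_\theta(J_2)$ times a negligible factor. ∎

Let $\mathcal Q$ be the set of $Q$ with $a_Q\ge\theta^{1/2+\delta}$. It has $O(\log1/\theta)$ elements, each at most $\theta^{-1/2-3\delta}$. For $Q\in\mathcal Q$ and a centre $p=\rho+x$ with $|x|\le\theta^{\alpha-\delta}$, choose

$$n=\begin{cases}\theta^{-2\delta}\langle x\rangle^{-1}&\text{in case (a)},\\ \theta^\delta\langle x\rangle^{-2\beta}&\text{in case (c), and in case (b) if }Q\ge\theta^{-2/15},\\ \theta^{-3/10}&\text{in case (b) if }Q<\theta^{-2/15}.\end{cases} \tag{14}$$

Each choice meets the size conditions of Lemma 4. In case (a) this uses $2\beta-1>1/11$. Put $\epsilon_Q(p)=a_Q^2n^{1/2}$ if $|x|\le\theta^{\alpha-\delta}$ and $p$ is not resonant. Put $\epsilon_Q(p)=a_Q$ otherwise.

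LEMMA 5. *For $Q\in\mathcal Q$ and $\theta^{1/2}\le u\le r$,*

$$u^{-2}\int_{|x|\le u}\epsilon_Q\,dp\lesssim\theta^\delta. \tag{15}$$

PROOF. If $u>\theta^{\alpha-\delta}$, the range $|x|>\theta^{\alpha-\delta}$ contributes at most $2\theta^\alpha/u\le2\theta^\delta$. So we may assume $u\le\theta^{\alpha-\delta}$. We take the three lines of (14) in turn.

*First line.* Here $Q\le\theta^{-1/3}$, so $Qu\to0$. Suppose that $|x|\ge\theta^{5/8}$, $p'\in J_4$ and $1\le q\le3Q$. Since $\rho$ is a fixed rational and $q|p'-\rho|\to0$,

$$\operatorname{dist}(qp',\mathbb Z)\ge q|p'-\rho|\ge|x|/2>\theta^{-\delta}/n.$$

Thus all resonant centres have $|x|<\theta^{5/8}$. The left side of (15) is

$$\lesssim u^{-2}(\theta^{\alpha+5/8}+\theta^{2\alpha-\delta}u^{1/2})\le\theta^{\alpha-3/8}+\theta^{2\alpha-3/4-\delta},$$

which suffices because $\alpha>3/8$.

*Second line.* Nonresonant centres contribute $\lesssim a_Q^2\theta^{-(1+\beta)/2}$. This is at most $\theta^{1/50}$ in case (c) and at most $\theta^{1/180}$ in case (b).

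A resonant centre lies within $4L+20\theta^{-\delta}/(nQ)$ of a fraction with denominator at most $3Q$. The first part of (10) gives

$$L=\eta^{-1}\theta^{1-\delta/2}n^{1/2}\le\theta^{-2\delta}/(nQ).$$

So that distance is $\lesssim D:=\theta^{-3\delta}u^{2\beta}/Q$. The fractions are $(3Q)^{-2}$-separated. Hence the resonant centres in $|x|\le u$ have measure $\lesssim(1+uQ^2)D$, and they contribute

$$\lesssim\theta^{-3\delta}\big(a_Q\theta^{\beta-1}/Q+a_QQ\big).$$

In case (b) the first term in parentheses is at most $\theta^{1/90}$. In case (c) it is at most $\theta^{\alpha+\beta-1}$, and $\alpha+\beta>1$ is equivalent to $\alpha>\sqrt2-1$.

For the second term we may assume $a_Q>\theta^\delta u$, since otherwise the resonant contribution is trivially $O(\theta^\delta)$. As $a_Q\le(\theta/Q)^{1/3}$, this gives $Q\le\theta^{1-3\delta}u^{-3}$. If any centre in $|x|\le u$ is resonant, (10) also gives $Q\lesssim\theta^{-1-3\delta}u^{3/2}$. Multiplying the first bound by the square of the second yields $Q^3\lesssim\theta^{-1-9\delta}$. Therefore $a_QQ\lesssim\theta^{1/9-2\delta}$.

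*Third line.* Nonresonant centres contribute $\lesssim\theta^{2/3-3/20}/u\le\theta^{1/60}$.

A resonant centre lies within $O(D)$ of a fraction with denominator at most $3Q$, where now $D=\theta^{3/10-\delta}/Q=o(Q^{-3})$. Since $\rho$ is Diophantine, there is no such centre in $|x|\le u$ unless $u\gtrsim Q^{-3}$. Also $uQ^2\le1$, so only $O(1)$ fractions occur. The resonant contribution is thus

$$\lesssim a_QDQ^6=\theta^{19/30-\delta}Q^{14/3}\le\theta^{1/90-\delta}.$$

For small $\delta$, all these bounds give (15). ∎

**4. Theorem 1.** The preceding estimates combine into a differential inequality for a smoothed density.

THEOREM 1. *Let $\varphi\in C^\alpha$ be admissible at $\rho$. Then* (2) *holds if* (a) *$\rho$ is rational and $\alpha>3/8$, or* (b) *$\rho$ is Diophantine and $\alpha\ge1/3$, or* (c) *$\alpha>\sqrt2-1$.*

PROOF. Let $\zeta$ be a smooth probability density, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. With $X=(p-p_*)/L(p_*)$, define

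$$M(p_*)=L(p_*)^{-1}\int e^{-V(p)}\zeta(X)\,dF_\theta(p).$$

By Lemma 2, $M\gtrsim L^{-1}e^{-V(p_*)}F_\theta(J_4)$. Differentiation in $p_*$ gives

$$M'=-L^{-1}\int e^{-V}\gamma'\,dF_\theta,\qquad \gamma(p)=(1+L'(p_*)X)\zeta(X).$$

Apply (9) with this $\gamma$. Estimate the terms in $W_Q$ by Lemma 4 at the nonresonant centres covered by (14), and by $\|W_Q\|\lesssim a_Q$ otherwise. Since $\sum a_Qb\lesssim b^2\le\eta^2\langle x\rangle$, we find that

$$\theta|M'|\lesssim\Big(\eta^2\langle x\rangle+\theta^{1/2+\delta}+\sum_{Q\in\mathcal Q}\epsilon_Q\Big)M\qquad\text{on }|x|\le r. \tag{16}$$

By Lemma 1, $M$ is not identically zero on this interval, so (16) makes it positive. Integrate (16), using Lemma 5 with $u=\max(|x|,\theta^{1/2})$. Together with (8), this gives

$$e^{V(p)}M(p)=M(\rho)\exp\big[-\kappa y^2/N+O(\eta^2)(1+y^2)\big],\qquad|x|\le r. \tag{17}$$

The left side of (17) is $F_\theta$ smoothed by the kernel $e^{V(p_*)-V(p)}\zeta(X)/L(p_*)$. This kernel has width $o(\theta^{1/2})$. Its integral in $p_*$ is $1+O(\eta)$, because $L'=o(1)$ and $V$ varies by $O(\eta)$ on $J_1$.

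By Lemma 1, the function (17) therefore has total mass $1+O(\eta)$, which determines $M(\rho)$ up to a factor $1+O(\eta)$. Integrating (17) over half-lines then gives $\limsup_{\theta\to0}|G_\theta(y)-\Phi(y/\sigma)|\lesssim\eta$. Since $\eta$ was arbitrary, (2) follows. ∎

**5. Lemma 6 and Theorem 2.** For irrational $\rho$, let $\mu$ be the supremum of the $m$ for which $|\rho-j/q|<q^{-m}$ has infinitely many solutions. Put

$$\alpha^*(\rho)=(3\mu-1)/(8\mu+4),$$

with $\alpha^*(\rho)=3/8$ if $\mu=\infty$ or $\rho$ is rational. Note that $\alpha^*(\rho)>1/3$ when $\mu>7$.

THEOREM 2. *Let $0<\rho<1$.*

(i) *If $\rho$ is rational, there is an admissible $\varphi\in C^{3/8}$ for which $G_\theta$ has a nonnormal limit point as $\theta\to0$.*

(ii) *For every $\rho$ and $0<\alpha<1/3$, there is such a $\varphi$ in $C^\alpha$.*

(iii) *If $0<\alpha<\alpha^*(\rho)$, there is an admissible $\varphi\in C^\alpha$ for which every probability distribution on the line is a limit point of $G_\theta$.*

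*In each case $\kappa=1$, and $\varphi$ is infinitely differentiable except at $\rho$.*

We first build a perturbation tuned to one small value of $\theta$. Fix $\tau\in C_c^\infty(\mathbb R\setminus\{0\})$ and choose the parameters in one of two ways.

**(A)** Let $\theta\to0$ along a sequence for which there are fractions $j/q$ with $|\rho-j/q|=o(\theta^{1/2})$ and $q\theta^{1/2}\to0$. With either sign, put

$$h=\pm q^{1/2}\theta^{1/4},\quad k=2\pi q+h,\quad\epsilon=\theta^{1/8}q^{-1/4},\quad v(y)=\pm\pi y\tau(y)^2.$$

**(B)** Put

$$h=k=\theta^{1/4}\log(1/\theta),\quad\epsilon=1/\log(1/\theta),\quad v(y)=N(2\rho-1)\tau(y)^2/24.$$

In both cases let $\ell=\epsilon\tau(y)$ and $\xi=kp/\theta$, and define

$$R(p)=\frac{e^{ikp}-1}{e^{ik}-1}-p,\qquad B=\operatorname{Re}R-(x+\operatorname{Re}R)(1-\ell^2)^{1/2},$$

$$w(p)=x+\frac{B+\ell\operatorname{Re}(Re^{i\xi})}{1+\ell\cos\xi}. \tag{18}$$

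The function $w$ is smooth and vanishes wherever $\tau(y)=0$.

The following estimates are uniform for bounded $y$. In (A),

$$kp\equiv hp+2\pi h^2(y+o(1))\pmod{2\pi},$$

so $\operatorname{Re}R=2\pi h(y+o(1))$. In (B), Taylor expansion gives

$$\operatorname{Re}R=p(1-p)(2p-1)h^2/12+O(h^4).$$

In both cases $R$, $dR/dy$, $e^{ikp}-1$ and $e^{ik}-1$ are $O(|h|)$. Since $\epsilon^2|h|=\theta^{1/2}$ in (A) and $\epsilon^2h^2=\theta^{1/2}$ in (B), we obtain

$$B=\theta^{1/2}(-y+v(y)+o(1)). \tag{19}$$

Regard (18) as a function of two independent variables $y$ and $\xi$. This function and its first partial derivatives are $O(\epsilon|h|)$. Its average over $\xi$ is

$$x+\operatorname{Re}R+(B-\operatorname{Re}R)(1-\ell^2)^{-1/2}=0.$$

Integration by parts, and interpolation between the bounds on $w$ and $w'$, now give

$$\|w\|\lesssim\epsilon|h|,\qquad\Big\|\int_\rho^{\,\cdot}w\Big\|\lesssim\epsilon|h|\theta/k=o(\theta),\qquad[w]_\alpha\lesssim\epsilon|h|(k/\theta)^\alpha. \tag{20}$$

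Here $[\,\cdot\,]_\alpha$ is the Hölder seminorm, and the constants depend on $\tau$. Thus $w$ changes $U/\theta$ by only $o(1)$. The next lemma shows that it nevertheless changes the limit of the walk.

LEMMA 6. *Let $\varphi_0$ be admissible and equal to the constant $\rho$ near $\rho$. Let $w$ be as in* (18), *or a finite sum of terms of type* (A) *whose functions $\tau$ have disjoint supports, with $v$ the corresponding sum. Then, uniformly over $\varphi$ with $\|\varphi-\varphi_0-w\|\le\theta$, the stationary laws of $y$ converge to the law with density proportional to*

$$\exp\Big[-y^2/N+(2/N)\int_0^yv\Big]. \tag{21}$$

PROOF. We write out the case of one term; for several terms, add the functions $\chi$ below. Put

$$A(p)=\ell e^{ikp}/(e^{ik}-1),\qquad\chi=\operatorname{Re}(Ae^{i\xi}),\qquad z=y+\theta^{1/2}\chi.$$

For $i\le2$ we have $\|A^{(i)}\|\lesssim\theta^{-i/2}\epsilon/|h|$. Since $\epsilon/|h|\le\theta^{-1/4}$, it follows that $z=y+o(1)$.

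A step is $\theta u$, with $u=1-p$ or $u=-p$. By Taylor's formula,

$$\chi(p+\theta u)-\chi(p)=\operatorname{Re}\big\{e^{i\xi}[A(e^{iku}-1)+\theta uA'e^{iku}]\big\}+O(\theta^{3/4}). \tag{22}$$

This increment is $o(1)$, because $e^{iku}=1+O(|h|)$ on the support of $A$.

Suppose first that $\varphi=\varphi_0+w$, so that $W=-x+w$ in a fixed neighborhood $|x|\le r$. We have $Eu=W$ and

$$Ee^{iku}=m_p(k)+We^{-ikp}(e^{ik}-1).$$

Direct substitution gives $A(Ee^{iku}-1)=\ell(W-R)$. Also $E(ue^{iku})=O(|h|)$ on the support of $A$, so the term containing $A'$ in (22) has mean $O(\theta^{1/2}\epsilon)$. By (18), the mean of $u+\chi(p+\theta u)-\chi(p)$ is therefore

$$W(1+\ell\cos\xi)-\ell\operatorname{Re}(Re^{i\xi})+o(\theta^{1/2})=B+o(\theta^{1/2}).$$

Changing $\varphi$ by at most $\theta$ changes this mean by $O(\theta)$. Hence, by (19), the increment $\Delta z=O(\theta^{1/2})$ satisfies

$$E\Delta z=\theta(-z+v(z)+o(1))\quad\text{uniformly for }|x|\le r,$$

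$$E(\Delta z)^2=\theta(N+o(1))\quad\text{uniformly for bounded }z.$$

Lemma 1, applied to $\varphi_0$, makes the mass of $\{|x|>r\}$ exponentially small. Stationarity applied to $z^2$ then shows that its mean is bounded, so the laws of $z$ are tight. Stationarity applied to a primitive of $g\in C_c^\infty$ shows that every limit law $\nu$ satisfies

$$\int\big[(-z+v)g+\tfrac12Ng'\big]d\nu=0.$$

The only probability solution of this equation is (21). ∎

PROOF OF THEOREM 2. We first specify the perturbations.

For (i), use (A) with $j/q=\rho$ and one fixed $\tau\ne0$. By (20), $[w]_{3/8}$ stays bounded. The law (21) is not normal, because $v$ is nonzero and has compact support.

For (ii) we may assume $\rho\ne1/2$, since (i) covers that value. Use (B) with a fixed small $\tau\ne0$ supported in $[1,2]$. Again (21) is not normal, and

$$[w]_\alpha\lesssim\theta^{(1-3\alpha)/4}\log^\alpha(1/\theta)\to0.$$

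For (iii), use sums of type (A), for which $[w]_\alpha\lesssim\theta^{3/8-\alpha}q^{1/4+\alpha}$. If $\rho$ is rational, take $j/q=\rho$. Otherwise choose $1<m<\mu$ with $\alpha<(3m-1)/(8m+4)$, take fractions with $|\rho-j/q|=o(q^{-m})$, and put $\theta=q^{-2m}$. In either case $[w]_\alpha\to0$.

The laws (21) with $v\in C_c^\infty$ are weakly dense among all distributions. Each such $v$ is an $L^1$ limit of finite sums $\sum\pm\pi y\tau_i^2$ with disjoint supports avoiding zero. So in (iii) we can fix a sequence of available laws (21) having every distribution as a limit point. In (i) and (ii) we use a constant sequence.

Start with $\varphi_0\equiv\rho$ and $\theta_0=N$. The quasipotential of $\varphi_0$ satisfies $I_0\ge cx^2$. Put $\varphi_i=\varphi_{i-1}+w_i$, where $w_i$ is the perturbation for the $i$th law at the rate $\theta_i$. Choose $\theta_i\le\theta_{i-1}/2$ so small that:

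1. the support of $w_i$ lies in a neighborhood of $\rho$ on which $\varphi_{i-1}=\rho$, and $\|w_i\|\le\theta_{i-1}/2$;
2. the relevant Hölder seminorm of $w_i$ is bounded independently of $i$;
3. $|\int_\rho^pw_i|\le2^{-i-2}x^2$ for all $p$;
4. for every $\varphi$ with $\|\varphi-\varphi_i\|\le\theta_i$, the stationary laws of $y$ at rate $\theta_i$ are within Lévy distance $1/i$ of the $i$th law.

Condition 3 is possible by (20), since $w_i$ vanishes for $|x|\le d_i\theta_i^{1/2}$, where $d_i>0$ is fixed before $\theta_i$. Condition 4 is Lemma 6, provided that $\varphi_{i-1}$ satisfies (4).

To maintain (4), let $I_i$ be the quasipotential of $\varphi_i$. Expanding $\Lambda$ for $p$ near $\rho$ and small $W$ gives

$$s=-\frac{2W}{p(1-p)}+O(W^2).$$

The difference $I_i-I_{i-1}$ vanishes for $|x|\le d_i\theta_i^{1/2}$. By (20) and integration by parts, it is everywhere $o(\theta_i)+O(\int w_i^2)$.

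In (A), $\int w_i^2\lesssim\epsilon^2h^2\theta_i^{1/2}=|h|\theta_i=o(\theta_i)$. In (B), $\int w_i^2\le C\|\tau\|^2\theta_i+o(\theta_i)$ with $C$ independent of $\tau$. There $d_i=1$, and the $\theta_i$ not exceeding $x^2$ sum to at most $2x^2$. Taking each $\theta_i$ small enough, and $\tau$ small in (B), we therefore arrange that

$$\sum_i|I_i-I_{i-1}|\le I_0/2.$$

Thus every $\varphi_i$ satisfies (4), and so does $\varphi=\rho+\sum w_i$.

The supports of the $w_i$ are disjoint and accumulate only at $\rho$. Hence $0<\varphi<1$, $\varphi$ is smooth away from $\rho$, and its Hölder seminorm is at most twice the supremum of those of the $w_i$. As $p\to\rho$, only terms of arbitrarily large index contribute to $\int_\rho^p\sum w_i$, so condition 3 gives (3) with $\kappa=1$. Finally $\|\varphi-\varphi_i\|\le\theta_i$ for every $i$, and condition 4 gives the asserted limit points. ∎

In all these examples $U\le-x^2/4$ by condition 3. The diffusion of Section 1, reflected at the ends of $[0,1]$, therefore has the normal limit (2), although the walk does not.
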